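# A SELF-CONTAINED PROOF OF THE HARDNESS OF CENTROID SELECTION VIA GRAPH COLORING

Claude

*Autonomous unpublished manuscript*

A nearest neighbor classifier runs faster when its training set is replaced by a few representatives, called centroids. The Combinatorial Centroid Selection (CCS) problem asks for the fewest centroids that classify all $N$ training points correctly. Dao *et al.* showed that, for two classes in a general metric space, its decision version is NP-complete and that, under a standard complexity assumption, it has no $(1-\epsilon)\ln N$ approximation. Their proof depends on Feige's threshold for Set Cover, and hence on the PCP theorem and parallel repetition. In this paper we obtain both statements from one short reduction from 3-coloring, which uses none of these results. The same reduction excludes every polylogarithmic approximation factor in this setting unless P = NP.

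## 1. INTRODUCTION

The bioactivity of a small molecule is often predicted from the most similar compound whose activity is known. Searching a large library is slow, so one would like to keep a small subset that still gives the right prediction for every compound in the library. The problem goes back to Hart [11], and Dao *et al.* [7] studied it for chemical data under the name CCS.

**Hardness of exact selection.** Wilfong [16] proved NP-hardness in the Euclidean plane with three classes. Dao *et al.* [7] handled two classes in a general metric space by a reduction from Dominating Set: the vertices form one class, and one extra point forms the other. The shortest version we know, presented by Banik *et al.* [5], adds a universal vertex to the graph.

**Hardness of approximation.** These reductions change the optimum by exactly one, so they create no gap of their own. The factor $(1-\epsilon)\ln N$ in [7] is imported from Feige [9], and assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The complete argument therefore consists of the PCP theorem [2, 3], parallel repetition [14], Feige's multi-prover and partition systems, and the reductions from Set Cover to Dominating Set to CCS. Newer proofs of the PCP theorem, such as [1], address the first of these steps. Dinur and Steurer [8] weaken the assumption to $\mathrm P\ne\mathrm{NP}$, and Gottlieb *et al.* [10] obtain larger factors for CCS from Label Cover. Both also rely on PCP constructions.

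**Our contributions.** We prove the whole hardness theorem of [7], including its approximation bound, without this chain. The outside facts we use are the NP-completeness of 3-coloring [12], Bertrand's postulate, Lagrange interpolation, and the bound on the number of roots of a univariate polynomial.

The saving comes from the fact that CCS tolerates no misclassified point. A small centroid set therefore describes lists of local answers that agree *exactly*, and a coloring can be read off from a longest list. We never have to decode an assignment that satisfies only a fraction of its constraints.

The simplification concerns the theorem as a whole. For NP-completeness alone the reduction with one extra point remains shorter. That reduction also covers the special case in which one class is a single point, which ours does not.

**Sources of the ideas.** Gottlieb *et al.* [10] express implications through slightly unequal distances, and use a gadget in which selecting one point forces all the others. We use both ideas. Barto and Kozik [6] showed that consistent lists of constant size can replace the PCP theorem in some reductions. Polynomial extensions and axis-parallel lines are standard tools from proof checking [4]. Randomizing one coordinate at a time follows the sum-check protocol [13], and identifying a member of a short list by its value at one point is familiar from list decoding [15].

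## 2. Methods

An instance is a set $T=C_1\cup C_2$ of $N$ points in two classes, with a metric $d$ given as a table. A nonempty set $S\subseteq T$ of centroids is *consistent* if the nearest centroid of every point lies in the class of that point. CCS asks for a smallest consistent set, and $k$-CCS asks whether $k$ centroids suffice. In our instances no point is equally far from two points of different classes, so the rule for breaking ties is immaterial.

**Theorem 2.1.** *For two classes in a general metric space, $k$-CCS is NP-complete. Moreover, for every fixed integer $c\ge1$, no polynomial time algorithm approximates CCS within a factor $(\ln N)^c$ unless $\mathrm P=\mathrm{NP}$.*

The case $c=1$ contains the result of [7]. We describe the reduction, check it in three lemmas, and then bound its size.

**Queries and answers.** Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $m$ be the least positive integer with $m^m\ge n$. By adding isolated vertices we may assume that $m$ exceeds a suitable constant depending on $c$. Put $g=m^{2c}$, choose a prime $q$ with $m^2g^2\le q\le2m^2g^2$, and put $K=q^{3m}$. Identify $V$ with a subset of the grid $\{0,\dots,m-1\}^m\subseteq\mathbb F_q^m$. There are two kinds of *queries*.

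- A *triple* is any $x=(x_1,x_2,x_3)$ with $x_i\in\mathbb F_q^m$. An *answer* to it is an element $a\in\mathbb F_q^3$ such that (i) $a_i=a_j$ whenever $x_i=x_j$, and (ii) if $x_2x_3\in E$, then $a_2$ and $a_3$ are distinct elements of $\{0,1,2\}$.
- A *bundle* $\ell=(\ell_1,\ell_2,\ell_3)$ consists of three lines in $\mathbb F_q^m$, not necessarily distinct, parallel to the same coordinate axis. An *answer* to it is any $f=(f_1,f_2,f_3)$, where $f_i:\ell_i\to\mathbb F_q$ is a polynomial of degree less than $m$ in the varying coordinate.

A triple $x$ and a bundle $\ell$ are *incident* if $x_i\in\ell_i$ for all $i$. In that case answers $a$ and $f$ *agree* if $a$ equals $f(x):=(f_1(x_1),f_2(x_2),f_3(x_3))$.

There are $K$ triples and $mK/q^3\le K$ bundles. Let $k\le2K$ be the total number of queries.

**The training set.** The set $T$ has a *label* $(Q,a)$ for every query $Q$ and every answer $a$ to it. It also has a *test* $(Q,a,Q')$ for every label $(Q,a)$ and every query $Q'$ incident to $Q$. A label $(Q,a)$ lies in $C_1$ if $Q$ is a triple, and a test $(Q,a,Q')$ lies in $C_1$ if $Q'$ is a triple. All other points lie in $C_2$. Since $(0,0,0)$ answers every bundle and every triple $(z,z,z)$, both classes contain tests.

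The distance between two distinct points is

- $4$ for two tests in different classes;
- $5$ for a test $(Q,a,Q')$ and a label $(Q',a')$ such that $a$ and $a'$ agree;
- $6$ for a test $(Q,a,Q')$ and the label $(Q,a)$;
- $7$ for every other pair in the same class;
- $8$ for every other pair in different classes.

This is a metric because $8\le4+4$. The distance between distinct points is odd within a class and even across classes, so there are no ties between classes.

**Lemma 2.2.** *If $G$ is 3-colorable, then there is a consistent set of size $k$.*

**Proof.** Interpolation on the grid extends a proper coloring $V\to\{0,1,2\}$ to a polynomial on $\mathbb F_q^m$ of degree less than $m$ in each variable. Its restrictions give one answer to every query, and the answers to incident queries agree. Let $S$ consist of the corresponding $k$ labels.

Every point has a centroid of its own class within distance $7$. The only points with a centroid of the other class at distance less than $8$ are the tests $(Q,a,Q')$ with $(Q,a)\in S$. For such a test that distance is $6$, while the selected label of $Q'$ is at distance $5$. □

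**Lemma 2.3.** *Let $S$ be consistent with $|S|<gK/2$. Then $S$ contains only labels, and the lists $L(Q)=\{a:(Q,a)\in S\}$ satisfy*

$$L(x)=\{f(x):f\in L(\ell)\}\qquad\text{for every incident triple }x\text{ and bundle }\ell.\tag{1}$$

**Proof.** Suppose that $S$ contains a test. Every test of the other class is at distance $4$ from it, and at distance at least $5$ from the other points of its own class, so it must itself be a centroid. Repeating the argument puts every test in $S$. But each of the $mK/q^3$ bundles has $K$ answers and $q^3$ incident triples, so there are at least $mK^2\ge gK$ tests. This contradicts the bound on $|S|$.

Now let $a\in L(Q)$ and let $Q'$ be incident to $Q$. The test $(Q,a,Q')$ is not in $S$ and has a centroid of the other class at distance $6$. It must therefore have a centroid at distance $5$, which means that $a$ agrees with some member of $L(Q')$. Taking $(Q,Q')=(x,\ell)$ and $(Q,Q')=(\ell,x)$ gives the two inclusions in (1). □

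**Recovering a coloring.** The next lemma produces the gap.

**Lemma 2.4.** *If there is a consistent set $S$ with $|S|<gK/2$, then $G$ is 3-colorable.*

**Proof.** Take the lists of Lemma 2.3. Let $M$ be the largest size of the list of a triple. Since $S$ is nonempty, (1) gives $M\ge1$.

Any two triples $x,y$ are joined by a path $x=x^0,x^1,\dots,x^m=y$, whose $j$-th step replaces coordinate $j$ of the $i$-th vector by coordinate $j$ of $y_i$, for $i=1,2,3$. Both $x^{j-1}$ and $x^j$ are incident to the bundle $\ell^j$ through $x^{j-1}$ in direction $j$. We make two observations about this path.

*(A) If $x_i=y_i$ for all $i$ in a set $I\subseteq\{1,2,3\}$, then $L(x)$ and $L(y)$ have the same projection to the entries in $I$.*

Indeed, the vectors indexed by $I$ do not move. By (1), both $L(x^{j-1})$ and $L(x^j)$ project onto $\{(f_i(x_i))_{i\in I}:f\in L(\ell^j)\}$.

*(B) Put $s=\min(M,g)$. Let $y$ be uniformly random, either among all triples or among the triples $(z,z,z)$. Then $|L(y)|\ge s$ with probability at least $1/2$.*

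Start the path at a fixed $x$ with $|L(x)|=M$. Condition on the first $j-1$ coordinates of $y_1,y_2,y_3$. This fixes $x^{j-1}$ and $\ell^j$, while under either distribution coordinate $j$ of each $y_i$ remains uniform. If $|L(x^{j-1})|\ge s$, then by (1) we can fix $s$ distinct members of $L(\ell^j)$. Any two of them differ in some component, and distinct polynomials of degree less than $m$ coincide at fewer than $m$ arguments. So the two take the same value at $x^j$ with probability less than $m/q$. Unless this happens for some pair, (1) gives $|L(x^j)|\ge s$. Summing over steps and pairs, the probability of failure is at most

$$m\binom s2\frac mq\le\frac{m^2g^2}{2q}\le\frac12 .$$

This proves (B).

The first distribution in (B) gives $|S|\ge sK/2$. Hence $s<g$, and so $s=M$. The second distribution then gives a vector $z$ with $|L(z,z,z)|=M$. By (i), these $M$ answers have the form $(\alpha,\alpha,\alpha)$, so their first entries are distinct.

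By (A) with $I=\{1\}$, the same $M$ first entries occur in $L(z,u,v)$ for all $u,v\in\mathbb F_q^m$. That list has at most $M$ members, so each first entry occurs exactly once. Fix one such entry $\alpha$, and let $A(u,v)$ be the unique member of $L(z,u,v)$ that begins with $\alpha$.

By (i) we may write $A(u,u)=(\alpha,\chi(u),\chi(u))$. Use (A) to compare $(z,u,v)$ with $(z,u,u)$ on $I=\{1,2\}$, and with $(z,v,v)$ on $I=\{1,3\}$. Uniqueness gives

$$A(u,v)=(\alpha,\chi(u),\chi(v)).$$

By (ii), $\chi(u)$ and $\chi(v)$ are distinct elements of $\{0,1,2\}$ for every edge $uv$. Isolated vertices can be colored arbitrarily, so $G$ is 3-colorable. □

**Proof of Theorem 2.1.** Consistency can be checked from the distance table, so $k$-CCS is in NP.

There are at most $2K$ queries, each with at most $K$ answers and at most $K$ incident queries. Hence $N\le4K^3$. Since $q\le m^{4c+3}$, we have $K\le(m^m)^{12c+9}$. The choice of $m$ gives $m^m\le3m(m-1)^{m-1}\le3n^2$. Thus the instance can be built in deterministic polynomial time.

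The same bounds give $\ln N=O(m\ln m)$, so $(\ln N)^c<m^{2c}/4=g/4$ for $m$ large enough. If $G$ is 3-colorable, the optimum is at most $k$ by Lemma 2.2. Otherwise, by Lemma 2.4, it is at least

$$gK/2\ \ge\ (g/4)\,k\ >\ (\ln N)^c\,k\ \ge\ k .$$

So the construction reduces 3-coloring to $k$-CCS, and an approximation within $(\ln N)^c$ would also decide whether $G$ is 3-colorable. □

## 3. Conclusion

For two classes in a general metric space, one reduction from 3-coloring shows that centroid selection is NP-complete and, unless P = NP, has no polylogarithmic approximation. Five distances force a small centroid set to describe exactly agreeing lists, and one entry of a longest list determines a coloring. The argument uses the freedom of a general metric and makes no claim about Euclidean or low-dimensional descriptor spaces.
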